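# One Node Suffices to Reconstruct and Control Dense Random Undirected Networks with Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven formulas can steer the measured nodes of an unknown linear network. With arbitrary real edge weights, however, the data determine neither the connections nor the states of the other nodes. We show that this obstruction disappears for dense random undirected networks whose weights are integers in a known unit, such as Erdős–Rényi graphs with fixed edge probability. With high probability, one noiseless experiment of length $2n$, exciting and measuring a single node, determines an $n$-node network among all undirected integer networks of at most that size, up to the labels and signs of the hidden nodes. For nonnegative weights, it also determines the minimum-energy input that steers all nodes to any target defined without reference to their labels. With Gaussian measurement noise, a fixed fraction of accessible nodes gives exact recovery of these Erdős–Rényi graphs from polynomially many experiments. The results concern the information in the data; we do not provide an efficient reconstruction algorithm.

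## I. Introduction

In most large networks only a few nodes can be stimulated or recorded. A theory of control from data must therefore explain what experiments at these nodes reveal about the others.

Baggio, Bassett and Pasqualetti [1] showed that optimal point-to-point controls for the measured nodes can be computed directly from experiments. One of their arguments for bypassing identification is that it cannot succeed when some nodes are hidden and no structural information is available [2, 3]. Any change of coordinates on the hidden nodes produces another network with the same data. The same ambiguity confines direct data-driven control to measured targets.

Existing remedies need strong assumptions. If the graph is known, its positive weights can be recovered from a zero forcing set [4, 5], but in a dense random graph such a set contains all but $O(\log n)$ nodes [6]. Other methods assume that the hidden nodes are few and do not interact [7]. On the other hand, simulations of a related problem suggest that a handful of sensors strongly constrain a random network [8].

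In this paper we use only the information that the network is undirected and that its weights are integers in a known unit. This holds for the undirected version of the Erdős–Rényi benchmarks of [1]. We prove that a dense random network of this kind is, with high probability, the unique smallest such network compatible with noiseless data from **one** node, up to the labels and signs of the others. We then bound the number of noisy experiments from above and below, and derive controls for nodes that are never measured.

The closest earlier work is in spectral graph theory. Van Dam and Haemers suggested that almost every graph is determined by its spectrum [9]. For the variant in which the spectrum of the complement is also given, Wang and Xu reduced uniqueness to a question about rational orthogonal matrices, and arithmetic sufficient conditions followed [10, 11]. Wang and Zhao excluded such matrices for almost all graphs when the denominator is fixed [12]. We use the same reduction, and exclude all denominators at once for matrices that fix a node. It follows that almost every graph is determined by its spectrum together with that of one vertex-deleted subgraph. We know of no earlier proof of this fact.

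## II. Results

### A. Network dynamics and random integer networks

We consider the dynamics

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=B^{\mathsf T}x(t),\qquad x(0)=0,\tag{1}$$

where $A=M/\kappa$, the unit $\kappa>0$ is known, and $M$ is an unknown symmetric $n\times n$ integer matrix. We call $M$ an *integer network*. The columns of $B$ are the coordinate vectors of $m$ accessible nodes. The data depend on $M$ only through

$$h_t=B^{\mathsf T}M^tB,\qquad t\ge0.$$

Two integer networks are *equivalent* if $M'=P^{\mathsf T}MP$ for a signed permutation matrix $P$ with $PB=B$. No experiment distinguishes equivalent networks. If both have nonnegative entries, the signs can be dropped, and equivalence is a relabeling of the hidden nodes.

We call $M$ *$\alpha$-random* if:

- the entries $M_{ij}$, $i\le j$, are independent and satisfy $|M_{ij}|\le n$;
- for each $i<j$, there are two consecutive integers that $M_{ij}$ takes with probability at least $\alpha$ each.

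The entries need not be identically distributed. Examples are the Erdős–Rényi graph $\mathcal G(n,p)$ and stochastic block models with edge probabilities in $[\alpha,1-\alpha]$. Another example is any fixed graph in which each pair of nodes is flipped independently with probability $\alpha\le1/2$.

### B. Learning the whole network from one node

**Theorem 1.** *Let $M$ be $\alpha$-random with $\alpha\ge n^{-1/10}$. With probability $1-O(n^{-4})$, the following holds for every choice of a single accessible node. The network is controllable from that node. Moreover, for any input with $u(0)\ne0$, every integer network with at most $n$ nodes that produces the same outputs $y(1),\dots,y(2n)$ is equivalent to $M$.*

Thus $2n$ scalar measurements determine about $n^2/2$ weights. The competing network is arbitrary and need not be typical of the random model.

#### 1. Minimum amount of data

The number of accessible nodes is optimal, and the duration is optimal up to a factor $O(\sqrt{\log n})$. Indeed, for an unweighted graph, $h_t$ is an integer between $0$ and $n^t$. A given experiment of length $T$ therefore has at most $2^Tn^{T^2/2}$ outcomes. Recovering half of all graphs requires at least $2^{\binom n2-1}/n!$ outcomes, so $T\ge(1-o(1))\,n/\sqrt{\log_2n}$.

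Exceptional networks must be allowed. Non-isomorphic strongly regular graphs with the same parameters give identical single-node data. The size restriction is also needed, since isolated hidden nodes are invisible.

#### 2. Reconstruction from noisy data

Suppose that each recorded output entry is corrupted by independent Gaussian noise of mean zero and variance $\sigma^2>0$.

**Theorem 2.**

*(a) Fix $\alpha>0$, let $M$ be $\alpha$-random, and let $\kappa\ge1$ and $m\le n/2$. Put $\nu=n$ if $m<\log^2n$, and $\nu=\lceil n/(\alpha m)\rceil+1$ otherwise. With probability $1-O(n^{-4})$ over $M$, for every $\delta\in(0,1)$,*

$$N=m\left\lceil 8\sigma^2\kappa^{4\nu}\log(4\nu m^2/\delta)\right\rceil\tag{2}$$

*unit-impulse experiments of length $2\nu$ determine $M$ up to equivalence, among integer networks with at most $n$ nodes, with probability at least $1-\delta$ over the noise.*

*(b) Let $M$ be drawn from $\mathcal G(n,1/2)$, with $n$ large and $\kappa\ge2n$. Consider any procedure that applies possibly adaptive inputs with $\|u(t)\|\le1$ and records $\mathcal N$ output vectors in total. If it returns a graph isomorphic to the true one with probability at least $1/2$, then*

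$$\log(n+\mathcal N/\sigma^2)\ge c\,n/m,$$

*where $c>0$ is an absolute constant.*

Fix $\sigma$ and $\delta$, and let $\kappa$ be polynomial in $n$. For $m\ge\log^2n$, equation (2) gives $\log N=O((n/m)\log n)$. Polynomially many experiments thus suffice even when 99% of the nodes are hidden. Part (b) shows that, for stable networks, the exponent $n/m$ cannot be improved by more than a logarithmic factor.

### C. Applications

#### 1. Steering nodes that are never measured

Hidden nodes have no observable labels, so a target must be described through the network itself. Call a rule $M\mapsto x_{\mathrm f}(M)\in\mathbb R^n$ *label-free* if

$$x_{\mathrm f}(P^{\mathsf T}MP)=P^{\mathsf T}x_{\mathrm f}(M)$$

for every permutation $P$ fixing the accessible node. Examples are the synchronized state $\mathbf 1$, the degree vector, and the indicator of the nodes of largest degree.

**Corollary 3.** *Let $M$ be nonnegative and satisfy the conclusion of Theorem 1. Let $\hat M$ be a smallest nonnegative integer network that reproduces the experiment, and put $\hat A=\hat M/\kappa$. For every $T\ge n$ and every label-free target, the input*

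$$[u(T-1)\ \cdots\ u(0)]^{\mathsf T}=[B\ \ \hat AB\ \cdots\ \hat A^{T-1}B]^\dagger\,x_{\mathrm f}(\hat M)\tag{3}$$

*steers the full state of the true network to $x_{\mathrm f}(M)$ with minimum energy.*

Indeed, $\hat M=P^{\mathsf T}MP$ for a permutation $P$. The controllability matrix and the target in (3) both equal the true ones multiplied by $P^{\mathsf T}$, and this factor cancels.

No such guarantee is possible with unrestricted real weights. For every orthogonal $O$ with $OB=B$, the network $O^{\mathsf T}MO$ gives the same data and has state $O^{\mathsf T}x(t)$. No input steers all these networks to $\mathbf 1$.

#### 2. Determining a graph from two spectra

**Corollary 4.** *Let $n^{-1/10}\le p\le1-n^{-1/10}$. With probability $1-O(n^{-4})$, the graph $\mathcal G(n,p)$ is determined up to isomorphism by its adjacency spectrum together with that of any one vertex-deleted subgraph.*

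By Cramer's rule, the ratio of the two characteristic polynomials is $\sum_th_tz^{-t-1}$, so Theorem 1 applies.

## III. Discussion

With real weights, the networks compatible with partial measurements form a continuum. For dense random undirected integer networks, this continuum contains only one integer network up to equivalence, even when a single node is accessible. In this class, adding accessible nodes reduces the precision required for reconstruction, but is not needed for uniqueness.

The results have several limitations. The weights must be exact integers in a known unit, and directed and sparse networks are not covered. Reconstruction uses exhaustive search. With one node, the required precision is exponential in the setting of Theorem 2(b), and the control energy can also be exponential [13]. Finally, we do not prove that the spectrum alone, or the spectrum together with that of the complement, determines almost every graph.

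## IV. Methods

### A. From data to a rational orthogonal matrix

The main step, proved in the Supplement, is the following rigidity property.

**Proposition 5.** *Let $M$ be $\alpha$-random with $\alpha\ge n^{-1/10}$, and fix a node $i$. With probability $1-O(n^{-5})$, the pair $(M,e_i)$ is controllable, and every rational orthogonal matrix $Q$ with $Qe_i=e_i$ and $Q^{\mathsf T}MQ$ integral is a signed permutation matrix.*

Suppose that $W=[B\ MB\ \cdots\ M^{\nu-1}B]$ has rank $n$. Let $M'$ be an integer network with at most $n$ nodes and the same $h_0,\dots,h_{2\nu-1}$, and define $W'$ likewise. Then

$$W'^{\mathsf T}W'=W^{\mathsf T}W,\qquad W'^{\mathsf T}M'W'=W^{\mathsf T}MW.$$

The first identity shows that $M'$ has $n$ nodes and that $W=QW'$ with $Q$ orthogonal. This matrix is rational, because $Q=WW'^{\mathsf T}(W'W'^{\mathsf T})^{-1}$, and it satisfies $QB=B$. The second identity gives $M'=Q^{\mathsf T}MQ$. On the event of Proposition 5 for an accessible node, $M'$ is therefore equivalent to $M$.

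For Theorem 1, take a union bound over the node and set $\nu=n$. Since $u(0)\ne0$, the triangular equations $y(t+1)=\sum_{k\le t}\kappa^{-k}h_ku(t-k)$ determine $h_0,\dots,h_{2n-1}$. This proves the theorem.

### B. Strategy of the rigidity proof

A nonintegral $Q$ produces an eigenvector of the hidden block with entries in a finite abelian group. This eigenvector is orthogonal both to itself and to the column of the accessible node. We exclude it in three cases.

1. If the group is small, the entries are well distributed. This contradicts the unit length of the columns of $Q$.
2. If the group has a large field as a quotient module, self-orthogonality forces the characteristic to divide the discriminant of the hidden block. The candidates can then be listed before the accessible column is revealed, and that column is unlikely to be orthogonal to any of them.
3. Otherwise there is a quotient of intermediate size, which a first-moment estimate excludes.

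Several ingredients have precedents. Counting vectors through the likely values of a lazy random walk follows [14]. Revealing a symmetric matrix node by node comes from [15], and tracking a short list of primes from [16]. Our Fourier estimate adapts Wood's moment method [17] to groups that grow with $n$. Modules over $\mathbb Z[z]$ were used for random walk matrices in [18]. For identically distributed entries with a fixed law, the controllability statement is known [19]. All the versions needed here are proved below.

## Supplement

### 1. Eigenvectors with entries in an abelian group

In Sections 1–5, $n$ is large and all constants are absolute. We may assume $\alpha=n^{-1/10}$, and we condition on the diagonal of $M$. Put

$$\beta=\alpha/2,\qquad s(t)=1-\cos2\pi t,\qquad \phi(t)=1-\beta s(t).$$

The function $\sqrt{s(t)}=\sqrt2\,|\sin\pi t|$ is subadditive. Every off-diagonal entry $\zeta$ of $M$ satisfies

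$$|\mathbb E\,e^{2\pi\mathrm it\zeta}|\le1-2\alpha+2\alpha|\cos\pi t|\le\phi(t)\le e^{-\beta s(t)}.\tag{S1}$$

Let $G$ be a finitely generated abelian group. Its characters are the homomorphisms $\chi:G\to\mathbb R/\mathbb Z$, and they form the compact group $\hat G$.

For $f\in G^d$, let $S_j=\sum_{i\le j}\xi_if_i$. Here the $\xi_i$ are independent, equal $\pm1$ with probability $\beta/2$ each, and vanish otherwise. With Haar probability measure on $\hat G$, define

$$\rho_j=\Pr(S_j=0)=\int_{\hat G}\prod_{i\le j}\phi(\chi(f_i))\,d\chi,\qquad \rho(f)=\rho_d.$$

The sequence $\rho_j$ is nonincreasing, and $\rho(f)\ge1/|G|$. For independent off-diagonal entries $\zeta_i$ of $M$, Fourier inversion and (S1) give

$$\Pr\Big(\sum_{i\le j}\zeta_if_i=a\Big)\le\rho_j\qquad(a\in G).\tag{S2}$$

Let $H$ be a symmetric $d\times d$ integer matrix. We call $f$:

- a *mode* of $H$ if its entries generate $G$ and $Hf=\lambda f$ for an endomorphism $\lambda$ of $G$, applied entrywise;
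- *isotropic* if $\sum_if_i\otimes f_i=0$ in $G\otimes_{\mathbb Z}G$;
- *spread* if $G$ is finite and $\sum_is(\chi(f_i))\ge d/4$ for every nonzero character $\chi$.

A spread vector satisfies

$$\rho(f)\le1/|G|+e^{-\beta d/4}.\tag{S3}$$

### 2. Modes with a large return probability are spread

**Lemma 1.** *Let $H$ be the principal submatrix of $M$ on a fixed set of $d\ge n/10$ nodes. With probability at least $1-e^{-\sqrt n}$, every mode of $H$ with $\rho(f)\ge n^{-20}$ is spread. On this event, every mode satisfies $\rho(f)\le\max\{2/|G|,n^{-20}\}$.*

*Proof.* The last assertion follows from the first and (S3).

**Step 1: reduction to few groups.** Let $f$ be a mode with $\rho(f)\ge n^{-20}$ that is not spread. Choose a maximal set of entries having no nontrivial relation with coefficients in $\{0,\pm1\}$, and relabel them $f_1,\dots,f_r$. Since $\rho(f)\le(1-\beta)^r$, we have $r=O(n^{0.1}\log n)$. By maximality, each entry can be written as

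$$f_j=\sum_{i\le r}c_{ji}f_i,\qquad c_{ji}\in\{0,\pm1\}.\tag{S4}$$

Let $F(y)=\sum_iy_if_i$ for $y\in\mathbb Z^d$. Its kernel is $H$-invariant, because $F(Hy)=\lambda F(y)$. Let $K$ be generated by the vectors of $\ker F$ with entries at most $n^2$ in absolute value. Put $\Gamma=\mathbb Z^d/K$, and let $\tilde f_j$ be the image of $e_j$.

Then $\rho(\tilde f)=\rho(f)$. Also, $\tilde f$ is not spread, since spreadness passes to quotient groups.

For any representation (S4), both $e_j-\sum_ic_{ji}e_i$ and its image under $H$ belong to $K$. This has three consequences.

- Every $\tilde f_j$ lies in the set $\Omega$ of $\{0,\pm1\}$-combinations of $\tilde f_1,\dots,\tilde f_r$, and $|\Omega|\le3^r$.
- We have $\Gamma=\mathbb Z^r/\Lambda$, with standard generators $\tilde f_1,\dots,\tilde f_r$, where $\Lambda$ is generated by vectors with entries bounded by $n^3$.
- The vector $w=H\tilde f$ satisfies $w_j=\sum_ic_{ji}w_i$. It is thus determined by $\tilde f$ and $w_1,\dots,w_r$.

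A maximal linearly independent set of the bounded generators of $\Lambda$ generates a subgroup of index at most $n^{4r}$, by Hadamard's inequality. Each further generator that enlarges this subgroup at least halves the index. Hence $O(r\log n)$ bounded generators suffice.

Each of $w_1,\dots,w_r$ has a representative in $\mathbb Z^r$ with entries bounded by $n^2$. The number of choices of the $r$ indices, of $\Lambda$, and of $w_1,\dots,w_r$ is therefore $\exp(O(n^{0.2}\log^4n))$.

Fix these choices and a candidate $\tilde f$, so that $w$ is fixed. Reveal the entries $(H_{ji})_{i<j}$ in the order $j=d,d-1,\dots,1$. At step $j$, all other entries of row $j$ are already known. By (S2),

$$\Pr(H\tilde f=w)\le\prod_{j=0}^{d-1}\rho_j,\tag{S5}$$

where $\rho_j$ now refers to $\tilde f$. It remains to sum (S5) over the candidates in $\Omega^d$ that are not spread and have $\rho_d\ge n^{-20}$.

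**Step 2: almost periods.** Put $\eta=\beta^2$ and

$$\theta_j(a)=\Pr(S_j=a)/\rho_j,\qquad \mathcal A_j=\{a\in\Gamma:\theta_j(a)\ge1-\eta\}.$$

The set $\mathcal A_j$ depends only on the first $j$ entries. It is symmetric, contains $0$, and satisfies $\rho_j|\mathcal A_j|\le(1-\eta)^{-1}$.

By Fourier inversion, $1-\theta_j(a)$ is the average of $s(\chi(a))$ under a probability measure on $\hat\Gamma$. Hence $\sqrt{1-\theta_j}$ is subadditive, and $\theta_j\ge1-k^2\eta$ on the $k$-fold sumset $k\mathcal A_j$.

We claim that, for $j\ge r$, at least one of the following holds:

$$\text{(i)}\ \ \rho_j|\mathcal A_j|\le1-\beta/4,\qquad\qquad\text{(ii)}\ \ \rho_j|\Gamma|\le(1-4\eta)^{-1}.$$

Suppose that (i) fails. Since $\rho_j|4\mathcal A_j|\le(1-16\eta)^{-1}$, we have $|4\mathcal A_j|<2|\mathcal A_j|$. For $a\in3\mathcal A_j$, the sets $a+\mathcal A_j$ and $\mathcal A_j$ both lie in $4\mathcal A_j$, so they intersect. Thus $3\mathcal A_j\subseteq2\mathcal A_j$, and $2\mathcal A_j$ is a subgroup.

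If this subgroup were proper, it would omit some $\tilde f_i$ with $i\le r$. Given the other coefficients, the values $\xi_i=0$ and $\xi_i=1$ could not both place $S_j$ in it. This would give $\Pr(S_j\in2\mathcal A_j)\le1-\beta/2$. However,

$$\Pr(S_j\in\mathcal A_j)\ge(1-\eta)(1-\beta/4)>1-\beta/2.$$

So $2\mathcal A_j=\Gamma$, which gives (ii).

**Step 3: summation.** Call entry $j+1$ *exceptional* if $\tilde f_{j+1}\notin\mathcal A_j$. The identity

$$\rho_{j+1}=\rho_j\big[1-\beta(1-\theta_j(\tilde f_{j+1}))\big]$$

shows that there are at most $20\beta^{-3}\log n$ exceptional entries. Their positions and values can be chosen in $\exp(O(n^{0.4}\log^2n))$ ways.

Fix them, and sum (S5) over the other entries from last to first. An exceptional entry, or one of the first $r$, contributes a factor at most $1$. Any other entry contributes at most $\rho_j|\mathcal A_j|\le(1-\eta)^{-1}$. Note that $\eta d=O(n^{0.8})$.

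The candidates satisfying (i) for all $r\le j<d/2$ therefore contribute at most $\exp(O(n^{0.8})-\beta d/8)$.

For the other candidates, (ii) holds for every $j\ge\lfloor d/2\rfloor$, and $|\Gamma|\le2n^{20}$. The first $\lfloor d/2\rfloor$ entries contribute $\exp(O(n^{0.8}))$, as above. Given those entries, the sum over the rest is at most $(1-4\eta)^{-d}$ times the probability that independent uniform elements of $\Gamma$ complete them to a vector that is not spread.

For $\chi\ne0$ and uniform $a$, the variable $s(\chi(a))$ lies in $[0,2]$ and has mean $1$. Hoeffding's inequality bounds the last probability by $|\Gamma|e^{-d/16}$.

The full sum is thus at most $\exp(-cn^{0.9})$ for some $c>0$. This absorbs the choices in Step 1. ∎

### 3. Eigenvectors over large fields

Relabel the nodes so that the accessible node is $n$. Let $M_d$ be the leading $d\times d$ block of $M$, and let $b_d\in\mathbb Z^d$ consist of the first $d$ entries of column $d+1$. Then $b_d$ is independent of $M_d$. In Sections 3–5, write $H=M_{n-1}$ and $b=b_{n-1}$.

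For a prime $\ell$, call $\lambda\in\overline{\mathbb F}_\ell$ *large* if $|\mathbb F_\ell(\lambda)|>n^{10}$.

**Lemma 2.** *With probability $1-O(n^{-5})$, the pair $(M,e_n)$ is controllable, and there are no prime $\ell$, large $\lambda\in\overline{\mathbb F}_\ell$ and nonzero $v\in\overline{\mathbb F}_\ell^{\,n-1}$ with*

$$Hv=\lambda v,\qquad v^{\mathsf T}v=0,\qquad b^{\mathsf T}v=0.$$

*Proof.* Over any field, let $V_d=\ker(M_d-\lambda I)$. We use two facts.

**(F1)** The vectors of $V_{d+1}$ with last entry zero are the vectors $(v,0)$ with $v\in V_d$ and $b_d^{\mathsf T}v=0$.

**(F2)** If $b_d$ is not orthogonal to $V_d$, every vector of $V_{d+1}$ has last entry zero. Thus $V_{d+1}$ is a hyperplane of $V_d$.

The first is immediate. For the second, pair the equation $(M_d-\lambda I)v+tb_d=0$ with the vectors of $V_d$.

An eigenvector $v$ of $M_d$ is a mode in the additive group generated by its entries. This group contains $\mathbb Z[\lambda]v_i$ for each $i$. It therefore has more than $n^{10}$ elements if $\lambda$ is large or the field is $\mathbb R$. Whenever $M_d$ satisfies the conclusion of Lemma 1, inequality (S2) gives

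$$\Pr(b_d^{\mathsf T}v=0\mid M_d)\le2n^{-10}\tag{S6}$$

for every such $v$ chosen as a function of $M_d$.

**Real eigenvalues.** Apply (S6) to one vector in each eigenspace. With probability $1-O(n^{-8})$, for all $n/10\le d<n$, the column $b_d$ is orthogonal to no nonzero real eigenspace of $M_d$.

On this event, $\dim V_{d+1}\ge2$ implies $V_d\ne0$ by (F1), and then $\dim V_d=\dim V_{d+1}+1$ by (F2). If $\dim V_d\ge2$ for some $d\ge n/3$, iterating down to $d'=\lfloor d/2\rfloor$ gives $\dim V_{d'}>d'$, which is impossible. So $M_d$ has simple spectrum for all $d\ge n/3$.

In particular, no real eigenvector of $H$ is orthogonal to $b$. By (F1), no eigenvector of $M$ vanishes at node $n$. This is the eigenvector test for controllability.

**A short list in positive characteristic.** Call $v\ne0$ *null* if $v^{\mathsf T}v=0$. Let $\mathcal L_d$ be the set of pairs $(\ell,\lambda)$, with $\lambda$ large, for which $V_d$ contains a null vector.

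For such a pair, $\lambda$ is a multiple root of the characteristic polynomial modulo $\ell$. This is clear if $\dim V_d\ge2$. Otherwise the null vector lies in $V_d^\perp=\operatorname{Im}(M_d-\lambda I)$ and belongs to a Jordan chain of length at least two.

Hence $\ell$ divides the discriminant of that polynomial. When $M_d$ has simple real spectrum, the discriminant is a nonzero integer of size at most $(2n^2)^{n^2}$. It has $O(n^2\log n)$ prime factors, so $|\mathcal L_d|=O(n^3\log n)$.

The list depends only on $M_d$. By (S6), outside an event of probability $O(n^{-6}\log n)$,

$$b_d\not\perp V_d\quad\text{for all } n/3\le d<n\text{ and }(\ell,\lambda)\in\mathcal L_d.\tag{S7}$$

**Few null lines.** Call a subspace *rich* if it has dimension at least three, or has dimension two and all its nonzero vectors are null. A quadratic form in two variables over an algebraically closed field has a nontrivial zero. So every hyperplane of a rich space contains a null vector.

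Suppose that $\lambda$ is large and $V_{d+1}$ is rich. By (F1), $(\ell,\lambda)\in\mathcal L_d$. By (S7) and (F2), $\dim V_d=\dim V_{d+1}+1\ge3$, so $V_d$ is rich too. Iterating from $n-1$ down to $\lfloor(n-1)/2\rfloor$ again gives an impossible dimension.

Thus $V_{n-1}$ is not rich, and it contains at most two null lines. The null lines of the non-rich spaces indexed by $\mathcal L_{n-1}$ depend only on $H$. By (S6), the probability that $b$ is orthogonal to one of them is $O(n^{-7}\log n)$. ∎

### 4. Groups of intermediate size

**Lemma 3.** *With probability $1-O(n^{-9})$, the matrix $H$ has no spread isotropic mode $f$ with $n^{10}<|G|\le n^{20}$ and $\sum_ib_if_i=0$.*

*Proof.* Put $d=n-1$. Fix $G=\bigoplus_k\mathbb Z/a_k\mathbb Z$, of order $g$ in the stated range. Let $g_2$ be the number of elements killed by $2$, and put $\mu=\prod_{k<l}\gcd(a_k,a_l)$.

For a biadditive form $\omega:G\times G\to\mathbb R/\mathbb Z$, write $\tilde\omega(a,a')=\omega(a,a')+\omega(a',a)$. Counting values on pairs of generators gives:

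- $g\mu^2=e^{O(\log^2n)}$ forms in total;
- $g_2\mu$ forms with $\tilde\omega=0$;
- $\mu$ forms with $\omega(a,a)=0$ for all $a$.

**Step 1: counting isotropic vectors.** These forms are the characters of $G\otimes G$. The fraction of isotropic vectors in $G^d$ is therefore the average of $\gamma(\omega)^d$ over $\omega$, where $\gamma(\omega)=\mathbb E_ae^{2\pi\mathrm i\omega(a,a)}$.

If $\tilde\omega\ne0$, expanding the square gives

$$|\gamma(\omega)|^2\le\Pr_{a'}\big(\tilde\omega(\cdot,a')=0\big)\le1/2.$$

If $\tilde\omega=0$, then $a\mapsto\omega(a,a)$ is a character, and $\gamma(\omega)=0$ unless this character vanishes. The fraction is thus at most

$$\frac1{g\mu}+2^{-d/2}\le\frac2{g\mu}.\tag{S8}$$

**Step 2: Fourier expansion.** Fix an endomorphism $\lambda$. We will prove

$$\sum_{f\text{ spread, isotropic}}\Pr(Hf=\lambda f)=O(g_2/g).\tag{S9}$$

Let $q=\lceil\sqrt n\rceil$. Call a set $E$ of $q$ indices *good* for $f$ if $\sum_{i\in E}s(\chi(f_i))\ge q/8$ for every $\chi\ne0$.

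By Hoeffding's inequality for sampling without replacement, a random $E$ fails to be good for a spread $f$ with probability at most $ge^{-q/128}\le1/2$. By averaging, it suffices to bound, uniformly in $E$, the sum over the isotropic $f$ for which $E$ is good.

Fourier inversion and (S1) give

$$\Pr(Hf=\lambda f)\le g^{-d}\sum_{\chi_1,\dots,\chi_d}\prod_{i<j}\phi\big(\chi_i(f_j)+\chi_j(f_i)\big).$$

Discard the factors with both indices outside $E$, and sum over the characters outside $E$. We obtain

$$\Pr(Hf=\lambda f)\le g^{-d}\sum_{(\chi_i)_{i\in E}}\Phi\prod_{j\notin E}\psi(f_j),\tag{S10}$$

where

$$\Phi=\prod_{\substack{i<j\\ i,j\in E}}\phi\big(\chi_i(f_j)+\chi_j(f_i)\big),\qquad
\psi(a)=\sum_{\chi\in\hat G}\prod_{i\in E}\phi\big(\chi_i(a)+\chi(f_i)\big).$$

Give $(\mathbb R/\mathbb Z)^E$ the translation-invariant distance defined by $|z|^2=\sum_is(z_i)$. Since $E$ is good, the map $\chi\mapsto(\chi(f_i))_{i\in E}$ is injective. Its image $Y$ is a subgroup whose points are at mutual distance at least $R=\sqrt{q/8}$.

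Define the homomorphism $z(a)=(\chi_i(a))_{i\in E}$, and let $D(a)=\operatorname{dist}(z(a),Y)$. All points of $Y$ except a nearest one are at distance at least $R/2$ from $z(a)$. Hence

$$\psi(a)\le e^{-\beta D(a)^2}+ge^{-\beta R^2/4}\le e^{-\beta D(a)^2}+n^{-2}.\tag{S11}$$

**Step 3: terms with $z(G)\not\subseteq Y$.** Let $a_0$ maximize $D$, so that $D(a_0)>0$. We claim that $D(a_0)>1$.

Otherwise write $z(a_0)=y+\epsilon$, with $y\in Y$ and $|\epsilon|=D(a_0)\le1$. The identity $s(2t)=2s(t)(2-s(t))$ gives $\sqrt2\,|\epsilon|\le|2\epsilon|\le2<R/2$. Then $D(2a_0)=|2\epsilon|>D(a_0)$, a contradiction.

Since $D(a)+D(a_0-a)\ge D(a_0)$, at least half of all $a$ have $D(a)\ge1/2$. By (S11), the mean of $\psi$ is at most $1-\beta/10$.

Now sum these terms of (S10) over $f$, ignoring isotropy. The result is at most

$$g^q(1-\beta/10)^{d-q}\le e^{-cn^{0.9}}\le1/g.$$

**Step 4: terms with $z(G)\subseteq Y$.** Each such term comes from a biadditive form $\omega$ through $\chi_i(a)=\omega(a,f_i)$. Then $\Phi=\prod_{i<j}\phi(\tilde\omega(f_i,f_j))$, with indices in $E$. Also, $\prod_{j\notin E}\psi(f_j)\le2$ by (S11).

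Suppose that $\tilde\omega\ne0$, and choose $a$ with $\tilde\omega(\cdot,a)\ne0$. Since $E$ is good, $\tilde\omega(f_i,a)\ne0$ for at least $q/16$ indices $i\in E$. For each of them, $\tilde\omega(f_i,\cdot)$ is a nonzero character, so

$$\sum_{j\in E\setminus\{i\}}s(\tilde\omega(f_i,f_j))\ge q/8-2.$$

Hence $\Phi\le e^{-c\beta q^2}$ for these forms. The sum of $\Phi$ over all forms is therefore at most $g_2\mu+1$.

By (S8), these terms contribute $O(g_2\mu)\cdot2/(g\mu)=O(g_2/g)$ after summation over isotropic $f$. This proves (S9).

**Step 5: summing over groups.** The column $b$ is independent of $H$. By (S2) and (S3), a fixed spread $f$ satisfies $\sum_ib_if_i=0$ with probability at most $2/g$.

The group $\operatorname{Aut}G$ acts freely on the modes in the statement, since their entries generate $G$. Summing (S9) over $\lambda$ and applying Markov's inequality, the probability that such a mode exists is

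$$O\!\left(\frac{|\operatorname{End}G|}{|\operatorname{Aut}G|}\cdot\frac{g_2}{g^2}\right).$$

Let $k$ be the number of distinct orders among the primary cyclic factors of $G$. Modulo its radical, $\operatorname{End}G$ is a product of $k$ matrix algebras over finite fields. In each of them, more than a quarter of the elements are invertible. The first ratio is thus at most $4^k$, which is $g^{o(1)}$ because $k!\le g$.

The number of abelian groups of order $g$ is also $g^{o(1)}$. Finally, if $g=2^jg'$ with $g'$ odd, then $g_2/g\le1/g'$. The total probability is at most

$$n^{-10+o(1)}\sum_{0\le j\le20\log_2n}\ \sum_{g'\le n^{20}}\frac1{g'}=n^{-10+o(1)}.\qquad∎$$

### 5. Proof of Proposition 5

Assume the conclusions of Lemmas 1–3 for $H$ and $b$. They hold with probability $1-O(n^{-5})$ and include controllability.

Let $Q$ be as in the proposition, with $Qe_n=e_n$. Then $Q=\operatorname{diag}(Q_0,1)$. Put $d=n-1$ and $L=Q_0\mathbb Z^d$. The lattice $L$ is self-dual, and integrality of $Q^{\mathsf T}MQ$ gives $HL\subseteq L$ and $b\in L$.

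Since $Q_0$ is rational, the group

$$G=\mathbb Z^d/(L\cap\mathbb Z^d)$$

is finite. It is a $\mathbb Z[z]$-module, with $z$ acting as $H$. The images $f_i$ of the coordinate vectors form a mode of $H$, and $\sum_ib_if_i=0$.

**The mode is isotropic.** The dual lattice of $L\cap\mathbb Z^d$ is $L+\mathbb Z^d$. The characters of $G$ are therefore exactly the maps $y\mapsto x^{\mathsf T}y\bmod1$ with $x\in L$.

Write $G=\bigoplus_k\mathbb Z/a_k\mathbb Z$. Choose $x_k\in L$ representing the character given by the $k$-th coordinate divided by $a_k$. Then $a_kx_k\in\mathbb Z^d$, and its $i$-th entry is the $k$-th coordinate of $f_i$ modulo $a_k$.

The $(k,l)$ component of $\sum_if_i\otimes f_i$ is thus $a_ka_l\,x_k^{\mathsf T}x_l$ modulo $\gcd(a_k,a_l)$. It vanishes because $x_k^{\mathsf T}x_l\in\mathbb Z$.

It follows that the image of $f$ in any quotient module is an isotropic mode orthogonal to $b$. Suppose now that some column $x$ of $Q_0$ is not integral.

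**Case 1: $|G|\le n^{10}$.** Then $\rho(f)\ge n^{-10}$, so $f$ is spread by Lemma 1. But $x$ defines a nonzero character $\chi$ with

$$\sum_is(\chi(f_i))\le2\pi^2\|x\|^2=2\pi^2<d/4.$$

This is a contradiction.

**Case 2: some composition factor of $G$ has more than $n^{10}$ elements.** This factor is a field $\mathbb Z[z]/\mathfrak m=\mathbb F_\ell(\lambda)$ with $\lambda$ large. The localization of $G$ at $\mathfrak m$ is nonzero, so $G/\mathfrak mG\ne0$ by Nakayama's lemma. Hence $G$ maps onto this field.

The image $v$ of $f$ is nonzero and satisfies $Hv=\lambda v$ and $b^{\mathsf T}v=0$. Applying field multiplication to $\sum_iv_i\otimes v_i=0$ gives $v^{\mathsf T}v=0$. This contradicts Lemma 2.

**Case 3: $|G|>n^{10}$ and every composition factor has at most $n^{10}$ elements.** Along a composition series, some quotient has size in $(n^{10},n^{20}]$. The image of $f$ in it has $\rho\ge n^{-20}$ and is spread by Lemma 1. This contradicts Lemma 3.

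Thus $Q$ is integral. An integral orthogonal matrix is a signed permutation matrix. ∎

### 6. Proof of Theorem 2

**Lemma 4.** *Fix $\alpha>0$, let $M$ be $\alpha$-random, and let $\log^2n\le m\le n/2$. Put $T=\lceil n/(\alpha m)\rceil$. With probability $1-O(n^{-5})$, the matrix $[B\ MB\ \cdots\ M^TB]$ has rank $n$.*

*Proof.* Let $H$ now be the block of the $n-m$ hidden nodes, and let $b^1,\dots,b^m$ be the columns linking them to the accessible nodes. The column space in question is $\mathbb R^m\oplus\operatorname{span}\{H^tb^i:t<T,\ i\le m\}$. It suffices to show that the vectors $H^tb^i$ span $\mathbb F_2^{n-m}$.

Over $\overline{\mathbb F}_2$, a random column is orthogonal to a fixed $r$-dimensional subspace with probability at most $(1-\alpha)^r$. Indeed, $r$ of its entries are then determined modulo $2$ by the others.

Put $r_0=\lceil8\alpha^{-1}\log n\rceil$ and reveal $H$ node by node. With probability at least $1-n^{-6}$, no new column is orthogonal to a current eigenspace of dimension at least $r_0$. By (F1) and (F2), eigenspace dimensions then never exceed $r_0$.

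Intersect an eigenspace of $H$ successively with the spaces $(b^i)^\perp$. Until it vanishes, each step lowers its dimension with conditional probability at least $\alpha$. Since $r_0\le\alpha m/2$ for large $n$, Chernoff's bound shows that some eigenvector survives with probability at most $ne^{-\alpha m/8}$. Otherwise, no nonzero $H$-invariant subspace is orthogonal to all the $b^i$.

Suppose that a nonzero $v\in\mathbb F_2^{n-m}$ is orthogonal to all $H^tb^i$ with $t<T$. The vectors $v,Hv,\dots,H^{T-1}v$ must be independent, since otherwise their span is invariant. Given $H$, a union bound over such $v$ gives probability at most $2^n(1-\alpha)^{mT}\le(2/e)^n$. ∎

*Proof of (a).* By Proposition 5 and Lemma 4, with probability $1-O(n^{-4})$ the rigidity property holds at an accessible node and $[B\ \cdots\ M^{\nu-1}B]$ has rank $n$. By Methods A, it suffices to recover $h_0,\dots,h_{2\nu-1}$.

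Apply a unit impulse $N/m$ times at each accessible node. Average the outputs at time $t+1$, multiply by $\kappa^t$, and round to the nearest integer. Each of the $2\nu m^2$ entries is wrong with probability at most $2\exp(-N/(8m\sigma^2\kappa^{4\nu}))$. By (2), the total error probability is at most $\delta$. ∎

*Proof of (b).* We have $\|A\|\le1/2$. Put $Z=n+\mathcal N/\sigma^2$ and $t_0=\lceil3\log_2Z\rceil$. Group the graphs by rounding down the entries of $B^{\mathsf T}A^tB$, $t\le t_0$, to multiples of $Z^{-3}$. This gives $\exp(O(m^2\log^2Z))$ classes.

Two graphs in the same class satisfy

$$\sum_{t\ge0}\|B^{\mathsf T}(A^t-A'^t)B\|\le(t_0+1)mZ^{-3}+2Z^{-3}\le1/Z.$$

Under the same admissible inputs, their noiseless outputs differ by at most $1/Z$ at every time. By the chain rule, the Kullback–Leibler divergence between their data laws is at most $\mathcal N/(2\sigma^2Z^2)\le1$, also for adaptive inputs.

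The mutual information $I$ between the graph and the data is at most the entropy of the class plus the largest divergence within a class. Thus $I=O(m^2\log^2Z)$.

The graph is uniform among $2^{\binom n2}$ possibilities, and each answer is correct for at most $n!$ of them. Fano's inequality gives

$$\frac12\le\frac{I+\log2}{\binom n2\log2-\log n!}.$$

Hence $m\log Z\ge cn$. ∎
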